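# Training and Conditioning Diffusion Models in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for posterior sampling with diffusion priors take accurate score and guidance terms as their input. For general nonparametric priors, the known bounds on the cost of learning these terms are exponential in the number $d$ of resolved modes. We show that this exponential cost is avoidable whenever the denoisers are Lipschitz. At any fixed positive noise level, one algorithm learns the score, the guidance term and a posterior sampler with total variation error $\varepsilon$, using $\exp(\operatorname{polylog}(d/\varepsilon))$ samples and time. It needs no parametric form, low-dimensional structure or optimisation oracle. The result covers every strongly log-concave prior with linear observations and extends to function space. We also prove that a quasi-polynomial number of samples is necessary. The proof shows that a Lipschitz denoiser is close to a low-degree polynomial in the noise driving the reverse process, and that this noise can be recovered stably from the training data.

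## 1. Introduction

In a Bayesian inverse problem, an unknown function is inferred by combining noisy measurements with a prior measure (Stuart, 2010). When the prior is known only through examples, it can be represented by a score-based diffusion model. These models can be defined on Hilbert spaces (Pidstrigach et al., 2024) and conditioned on data there (Baldassari et al., 2023).

Baker, Denker and Frellsen (2026) write the conditional score as the unconditional score plus a guidance term, and identify that term as the minimiser of a denoising loss. Their analysis takes the unconditional score to be exact and leaves the effect of learning it open. Other results turn a given score or guidance error into a sampling error (Chen et al., 2023; Benton et al., 2024; Sahu et al., 2026). Whether these errors can be made small at high resolution is a separate question.

The general statistical theory is discouraging. Minimax rates deteriorate with the dimension (Oko et al., 2023), and for Lipschitz scores at noise level zero the rate is $n^{-2/(d+4)}$ up to logarithms (Wibisono et al., 2024). Gaussian smoothing gives nearly parametric rates, but with factors exponential in $d$ (Kim and Guntuboyina, 2022). Cole and Lu (2024) avoid the curse of dimensionality by assuming that the log-density is well approximated by a network, and do not bound the training time.

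Algorithms with running-time guarantees are known for finite Gaussian mixtures (Chen, Kontonis and Shah, 2024; Diakonikolas and Kane, 2024; Tuan and Hiep, 2026). The closest nonparametric result is due to Gatmiry, Kelner and Lee (2024). They learn, in quasi-polynomial time, the Gaussian smoothing of a measure supported on a few balls of constant radius. A log-concave prior with unit variance in $d$ directions needs exponentially many such balls. Even for strongly log-concave priors at a fixed noise level, we know of no earlier total variation guarantee with sample size subexponential in $d$.

**Contributions.** We prove that Lipschitz denoisers suffice for training and conditioning in quasi-polynomial time (Theorem 3.2). The guarantee accounts for statistical, optimisation and time-discretisation errors. It yields a total variation bound on the whole function space (Corollary 3.3). A lower bound shows that the form of the cost cannot be improved, apart from an absolute constant in the exponent (Theorem 3.4).

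The proof has two main parts. A Lipschitz bound on the denoisers implies dimension-free bounds on all their derivatives, so they are nearly polynomial in the driving noise (Theorem 4.1). This noise is unobserved and has to be computed from the partly trained model. We show that the resulting feedback between training errors and training inputs can be made stable (Proposition 4.3).

## 2. Background and Setup

### 2.1. Bayesian Inverse Problems

Let $\pi$ be a prior on a separable Hilbert space $\mathcal H$. We observe
$$Y=G(X_0)+\sigma\eta,\qquad X_0\sim\pi,\quad \eta\sim\mathcal N(0,I_k),$$
where $G:\mathcal H\to\mathbb R^k$ is measurable and $\eta$ is independent of $X_0$. The learner receives independent samples from $\pi$, knows $\sigma>0$, and can evaluate $G$. Unconditional learning is the case $G\equiv0$.

### 2.2. Infinite-Dimensional Diffusion Models

Let $C$ be a trace-class covariance with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenvectors $e_i$. The forward process is
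$$\mathrm dX_t=-\tfrac12X_t\,\mathrm dt+\sqrt C\,\mathrm dW_t .$$
Write $Ux=(\lambda_i^{-1/2}\langle x,e_i\rangle)_{i\le d}$. The Euclidean norm in these coordinates is the Cameron–Martin norm. With $\alpha_t=(1-e^{-t})^{-1}$, the conditional score at resolution $d$ is
$$s^y(t,x)=-\alpha_t\big(x-e^{-t/2}\,\mathbb E[UX_0\mid UX_t=x,\,Y=y]\big).$$
The score $s$ is defined without the conditioning on $Y$, and the guidance term is $s^y-s$. Throughout, $t>0$ is the time at which the reverse process is stopped.

### 2.3. Conditioning as Sequential Denoising

Put $D=k+d$, and let $\nu$ be the law of
$$S=\big(G(X_0)/\sigma,\ (e^t-1)^{-1/2}UX_0\big)\in\mathbb R^D .$$
Then $(Y/\sigma,\sqrt{\alpha_t}\,UX_t)$ equals $S$ plus independent standard Gaussian noise. For $z\in\mathbb R^D$ and $Q\succeq0$, define the probability measure
$$\nu_{z,Q}(\mathrm ds)\propto\exp\big(\langle z,s\rangle-\tfrac12\langle s,Qs\rangle\big)\,\nu(\mathrm ds).$$
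Its mean $m(z,Q)$ is the *denoiser*, and $\nabla_zm=\operatorname{Cov}(\nu_{z,Q})$.

We reveal the two blocks of $S$ in turn. Let $\Pi(u)$ project onto the first block for $u\in[0,1]$ and onto the second for $u\in(1,2]$. Set $Q(u)=\int_0^u\Pi$ and
$$\mathrm dZ(u)=\Pi(u)\,(S\,\mathrm du+\mathrm dB_u),\qquad Z(0)=0,$$
where $B$ is an independent Brownian motion. Given the path up to time $u$, the law of $S$ is $\nu_{Z(u),Q(u)}$. Write $m(u)$ and $\Sigma(u)$ for its mean and covariance. The filtering equations (Liptser and Shiryaev, 2001; Eldan, 2013) state that, for another Brownian motion $W$,
$$\mathrm dZ=\Pi\,(m\,\mathrm du+\mathrm dW),\qquad \mathrm dm=\Sigma\,\Pi\,\mathrm dW. \tag{1}$$
On $[1,2]$ this is the guided reverse SDE, up to scaling and a time change (Montanari, 2023).

We count real arithmetic operations, Gaussian draws, and evaluations of $G$ and of coefficients at unit cost. Singular value decompositions have polynomial cost. The letters $c,c'$ denote positive absolute constants that may change between lines.

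## 3. Learning the Posterior from Samples

We work under one assumption.

**Setting 1.** The Laplace transform of $\nu$ is finite, and there are known $\kappa,L\ge1$ such that
$$\operatorname{Cov}(\nu_{z,Q})\preceq L\,(\kappa^{-1}I+Q)^{-1}$$
for all $z\in\mathbb R^D$ and all $Q=\operatorname{diag}(aI_k,bI_d)$ with $a,b\in[0,2]$. We put $K=(1+\kappa)^L$.

Note that $K\ge2$ and $\|\nabla_z m\|_{\rm op}\le L\kappa\le K$. Conversely, if these denoisers are all $\lambda$-Lipschitz, the bound holds with $\kappa=1$ and $L=\max(1,3\lambda)$. The assumption asks more than a uniform Lipschitz bound on the score, because it also controls the denoiser at arbitrarily high noise. Conditions of this kind appear in the study of concentration and mixing (Eldan and Shamir, 2022; Chen and Eldan, 2022).

**Proposition 3.1.** *Setting 1 holds, with constants independent of $d$, in each of the following cases.*

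1. *The map $G$ is bounded and linear, and $\pi\propto e^{-\Psi_0-\Psi_1}\mathcal N(0,C_\pi)$. Here $C_\pi\preceq C$, the function $\Psi_0:\mathcal H\to\mathbb R\cup\{\infty\}$ is convex, lower semicontinuous and bounded below, and $\Psi_1$ has oscillation at most $\omega$. One can take*
$$L=e^{\omega},\qquad \kappa=1+(e^t-1)^{-1}+\sigma^{-2}\|GCG^*\|_{\rm op}.$$
2. *The prior is supported in a Cameron–Martin ball on which $G$, possibly nonlinear, is bounded.*

In the first case $C_\pi$, $\Psi_0$ and $\Psi_1$ are all unknown to the learner. Convex constraints such as positivity or monotonicity are allowed.

**Theorem 3.2.** *Assume Setting 1 and let $\varepsilon\in(0,\frac12]$. There is an algorithm that uses at most*
$$\exp\Big(\big(K\log(D/\varepsilon)\big)^{c}\Big) \tag{2}$$
*samples and operations and, with probability at least $0.9$, returns the following.*

1. *A sampler with output laws $\hat\pi^y$ such that*
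$$\mathbb E_Y\,\mathrm{TV}\big(\hat\pi^Y,\ \mathrm{Law}(UX_t\mid Y)\big)\le\varepsilon .$$
2. *Randomised estimates of $s(t,\cdot)$, $s^y(t,\cdot)$ and the guidance term, each with mean squared Euclidean error at most $\alpha_t\varepsilon^2$ under the law of $(UX_t,Y)$.*

*Drawing a sample or evaluating an estimate also costs at most (2).*

*Proof.* The algorithm is described in Section 4. It fits the denoisers along (1) one time step at a time, using polynomials in the residuals of the earlier steps. The details are in Appendix A.5. ∎

The score error here is summed over all $d$ coordinates. When the prior has a density with respect to $\mathcal N(0,C)$, the resolution can be removed from the statement.

**Corollary 3.3.** *In case 1 of Proposition 3.1, suppose that $C_\pi=C$ and that $\Psi=\Psi_0+\Psi_1$ has a Lipschitz gradient. Suppose we are given*
$$J\ge 1+k+\operatorname{tr}(C)\big(\mathbb E_\pi\|\nabla\Psi\|^2+\sigma^{-2}\|G\|_{\rm HS}^2\big).$$
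*With $\exp\big((K\log(J/\varepsilon))^{c}\big)$ samples and operations, and with probability at least $0.9$, one can learn laws $\hat\pi^y$ on $\mathcal H$ such that*
$$\mathbb E_Y\,\mathrm{TV}\big(\hat\pi^Y,\ \mathrm{Law}(X_t\mid Y)\big)\le\varepsilon .$$
*Finitely many modes come from the sampler of Theorem 3.2, and the rest come from $\mathcal N(0,C)$.*

The size of the potential thus enters the exponent only through a logarithm. Polynomial cost is impossible, even without observations.

**Theorem 3.4.** *Let $G\equiv0$ and $L=1$, let $d$ be sufficiently large, and let $16\le\kappa\le d$. Any learner that achieves part 1 of Theorem 3.2 with $\varepsilon=d^{-4}$ throughout Setting 1 needs at least $\exp(c'\sqrt K\log^2d)$ samples.*

In this regime, the optimal sample size and the optimal running time are therefore both $\exp((K\log d)^{\Theta(1)})$.

## 4. Training on the Driving Noise

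### 4.1. Denoisers Are Nearly Polynomial in the Noise

Let $h=1/N$, $Z_n=Z(nh)$ and $m_n=m(\cdot,Q(nh))$ for $0\le n\le2N$. Let $\Pi_n$ be the projection used in the $n$th step. The Euler scheme for (1) is
$$V_n=V_{n-1}+h\Pi_nm_{n-1}(V_{n-1})+\sqrt h\,\xi_n,\qquad V_0=0,$$
with $\xi_n\in\operatorname{range}\Pi_n$. We study the denoiser as a function of the noise,
$$M_n(\xi_1,\dots,\xi_n)=m_n(V_n).$$

Write $\gamma$ for the standard Gaussian law of $\xi$. An unmarked norm $\|\cdot\|$ is from now on the $L^2(\gamma)$ norm, with the Hilbert–Schmidt norm on tensors. For a tensor $T$ whose first index lies in $\mathbb R^D$, put
$$|T|_*=\sup_{|\theta|=1}|\langle\theta,T\rangle|_{\rm HS}.$$
This is the operator norm of a matrix, so it is computable.

**Theorem 4.1.** *Assume Setting 1 and $h\le1/K$, and put $\Lambda=K^{30}$. For all $n$ and all $j\ge1$,*
$$\sup_\xi|\nabla^jM_n(\xi)|_*\le j!\,\Lambda^j .$$
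*If $j\ge2$ and $r\ge16\Lambda^2j^2$, the Hermite truncation $M_n^r$ of $M_n$ at degree $r$ satisfies*
$$\|\nabla^i(M_n-M_n^r)\|^2\le D\,r^2\,8^{-j},\qquad i=0,1,2 .$$

The case $j=1$ is the Lipschitz estimate behind the Brownian transport map of Mikulincer and Shenfeld (2024). For higher derivatives we use a variance bound for Appell polynomials, which Liu and Li (2022) used for clustering. Learning Lipschitz functions under a *known* log-concave measure is studied by Bizeul and Klartag (2025). Here the measure, and hence the change to Gaussian variables, must itself be learned.

### 4.2. Recovering the Noise

Given predictors $b_l(\xi_1,\dots,\xi_l)$, define the residuals of a path recursively by
$$Z_n=Z_{n-1}+h\Pi_nb_{n-1}(\xi_1,\dots,\xi_{n-1})+\sqrt h\,\xi_n . \tag{3}$$
This is a bijection between paths and residuals. Read forwards with $\xi\sim\gamma$, it is our generative model. Read backwards on a training path, it gives the inputs for the next regression. Regressing on estimated residuals is a classical device for linear time series (Hannan and Rissanen, 1982).

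The difficulty is stability. An $L^2$ error $\epsilon$ can spoil the residuals on a fraction of order $\epsilon^2$ of the paths. Since $|S|^2$ is of order $D$, those paths can cause a squared error of order $D\epsilon^2$ in the next regression. Gronwall's inequality would then lose a factor exponential in $D$.

We prevent this by penalising the second derivative of the predictor. The following lemma, proved by De Giorgi's truncation method, then makes large errors much rarer than Markov's inequality predicts.

**Lemma 4.2.** *Let $q\ge6$ and $A>0$, and put $\Delta=4A/\sqrt q$. Let $f\ge0$ be locally Lipschitz, with $|\nabla f|\le A+w$ almost everywhere for some $w\in L^2(\gamma)$. If $\|f\|\le\Delta e^{-q/2}$, then for every integer $\ell\ge1$,*
$$\|(f-\ell\Delta)_+\|\le2^{-\ell}\|f\|+\|w\|.$$

The remaining bad paths are handled by a standard tool.

**Robust mean estimation** (Diakonikolas et al., 2017; Diakonikolas, Kane and Pensia, 2020). *Let $\beta$ be below an absolute constant. Suppose that a law on $\mathbb R^p$ is within total variation distance $\beta$ of a law with mean $\mu$ and covariance at most $v^2I$. Given $\beta$, $v$ and $\tau$, an algorithm using $\operatorname{poly}(p,1/\beta,1/\tau)$ samples from the first law, and as many operations, finds $\mu$ to error $cv\sqrt\beta$ with probability at least $1-\tau$.*

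### 4.3. The Algorithm

For a sufficiently large absolute constant $c_0$, set
$$\ell=\lceil c_0(K+\log(D/\varepsilon))\rceil,\qquad q=\lceil\Lambda^5\ell^5\rceil,\qquad \delta=e^{-2q},\qquad r=\lceil576\Lambda^2q^2\rceil,$$
$$N=\lceil DK^2\delta^{-4}\rceil,\qquad R=30\Lambda q\sqrt D,\qquad \beta=10\cdot4^{-\ell}rq^2e^{-2q}.$$
Let $[\,\cdot\,]$ be the projection onto the centred ball of radius $R$. Let $H_n$ list the orthonormal Hermite polynomials of degree at most $r$ in $\xi_1,\dots,\xi_n$. Define the convex penalty
$$\mathcal R(g)=\big\|(|g|-R)_+\big\|^2+\big\|(|\nabla^2g|_*-2\Lambda^2)_+\big\|^2 .$$

> **Algorithm 1 (Training on residuals).**
>
> Subtract one sample of $S$ from all later samples. Let $g_0$ be the mean of $\lceil100KD/\delta^2\rceil$ samples, and put $b_0=[g_0]$. For $n=1,\dots,2N$:
>
> 1. Draw fresh samples of $S$, simulate $Z_1,\dots,Z_n$, and solve (3) for $\xi_1,\dots,\xi_n$.
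> 2. Robustly estimate the mean of $H_n(\xi)\otimes(S-b_{n-1}(\xi))$, with parameters $\beta$ and $v=5R$. Add it to the Hermite coefficients of $g_{n-1}$ to obtain $g_n'$.
> 3. Among polynomials $g$ of degree at most $r$ with $\|g-g_n'\|\le1$, minimise $\|g-g_n'\|^2+\delta^{-2}\mathcal R(g)$ to accuracy $\delta^2$. Call the result $g_n$, and put $b_n=[g_n]$.

Up to clipping, step 2 is a gradient step on the denoising loss. Step 3 uses no data.

**Proposition 4.3.** *Algorithm 1 can be run within the budget (2). With probability at least $0.96$, for all $0\le n\le2N$,*
$$\|g_n-M_n\|\le e^{-q}\qquad\text{and}\qquad\mathcal R(g_n)\le\delta^2. \tag{4}$$

## 5. Conclusion

Lipschitz denoisers can be learned and conditioned in quasi-polynomial time, and quasi-polynomially many samples are necessary. The result concerns complexity: its exponents are large, and it does not analyse the training of neural operators. It requires a positive stopping time, and the bound deteriorates as that time or the observation noise tends to zero. Heavy-tailed priors and priors with widely separated modes are not usefully covered by Setting 1 and remain open.

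## A. Proofs

We use three standard Gaussian inequalities, which also hold on Wiener space (Bogachev, 1998). They are the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$, the logarithmic Sobolev inequality $\operatorname{Ent}f^2\le2\mathbb E|\nabla f|^2$, and the bound $\gamma(f>\operatorname{med}f+u)\le e^{-u^2/2}$ for $1$-Lipschitz $f$.

### A.1. Proof of Proposition 3.1

In case 1, $S$ is a linear function of $X_0$. Under $\mathcal N(0,C_\pi)$ its covariance $\Sigma$ is at most $\kappa I$. Tilting this Gaussian measure by $\exp(\langle z,S\rangle-\frac12\langle S,QS\rangle)$ gives another Gaussian measure, under which
$$\operatorname{Var}\langle\theta,S\rangle=\sup_{w,\ s=\Sigma^{1/2}w}\big\{2\langle\theta,s\rangle-|w|^2-\langle s,Qs\rangle\big\}\le\langle\theta,(\kappa^{-1}I+Q)^{-1}\theta\rangle ,$$
because $|w|^2\ge|s|^2/\kappa$.

Reweighting a finite-dimensional Gaussian measure by a log-concave function does not increase the variance of a linear functional (Brascamp and Lieb, 1976). This extends to the weight $e^{-\Psi_0}$ by dominated convergence: approximate $\Psi_0$ by its Moreau envelopes, and these by their compositions with finite-rank projections. The further weight $e^{-\Psi_1}$ multiplies the normalised density, and hence each variance, by at most $e^\omega$.

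In case 2, $|S|$ is bounded by some $\varrho$ independent of $d$. Every tilt then has covariance at most $\varrho^2I$. ∎

### A.2. Proof of Theorem 4.1

We first bound the derivatives of the denoiser in its own argument.

**Lemma A.1.** *For all $n$, $z$ and $j\ge1$, we have $|\nabla^jm_n(z)|_*\le j!\,K^{2j}$.*

*Proof.* The case $j=1$ is part of Setting 1. Put $Q=Q(nh)$ and $\mu=\nu_{z,Q}*\mathcal N(0,I)$. By the filtering equation, $\mu$ is the law of $X=\zeta_1$, where
$$\mathrm d\zeta_u=m(z+\zeta_u,Q+uI)\,\mathrm du+\mathrm dW_u,\qquad \zeta_0=0 .$$
The drift is $L/(\kappa^{-1}+u)$-Lipschitz, and the integral of this bound over $[0,1]$ is $\log K$. By Gronwall's inequality, $X$ is $K$-Lipschitz under Cameron–Martin shifts of $W$. Hence
$$\operatorname{Var}_\mu f\le K^2\,\mathbb E_\mu|\nabla f|^2. \tag{5}$$

Let $F$ be the log-Laplace transform of $\mu$, and define the Appell tensors
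$$A_j(x)=\nabla_w^j\,e^{\langle w,x\rangle-F(w)}\big|_{w=0}.$$
They have mean zero under $\mu$ for $j\ge1$. For a symmetric tensor $T$ with slices $T_i$, we have $\partial_{x_i}\langle T,A_j\rangle=j\langle T_i,A_{j-1}\rangle$. Induction using (5) therefore gives
$$\mathbb E_\mu\langle T,A_j\rangle^2\le j!^2K^{2j}|T|_{\rm HS}^2 .$$

Now differentiate the identity $\nabla F(w)=\mathbb E[Xe^{\langle w,X\rangle-F(w)}]$. For a unit vector $\theta$,
$$\big\langle\nabla^j\langle\theta,\nabla F\rangle(0),T\big\rangle=\operatorname{Cov}\big(\langle\theta,X\rangle,\langle T,A_j(X)\rangle\big)\le j!\,K^{j+1}|T|_{\rm HS}.$$
Since $\nabla F(w)=w+m_n(z+w)$, this proves the claim for $j\ge2$. ∎

**Derivatives in the noise.** Consider a product of consecutive matrices $I+h\Pi_l\nabla m_{l-1}(V_{l-1})$ within one of the two phases. It leaves the inactive block unchanged. The norms of the active diagonal blocks of $h\nabla m_{l-1}$ sum to at most
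$$\sum_{i=0}^{N-1}\frac{hL}{\kappa^{-1}+ih}\le1+\log K,$$
and those of the off-diagonal blocks sum to at most $K$. The product thus has norm at most $1+eK(1+K)\le K^5$. Across both phases the bound is $K^{10}$.

Set $a_j=K^2\max_n\sup_\xi|\nabla^jV_n|_*/j!$ and $\varkappa=2K^{12}$. Differentiating the Euler recursion once gives $|\nabla V_n\,v|\le K^{10}\sqrt h\sum_l|v_l|\le\sqrt2K^{10}|v|$. Thus $a_1\le\varkappa$.

Each term in Faà di Bruno's formula for $\nabla^j(m_n\circ V_n)$ has $|\cdot|_*$ norm at most
$$|\nabla^im_n|_*\prod_{l=1}^i|\nabla^{j_l}V_n|_*,$$
because operator norms multiply under tensor products. Sum over partitions and use Lemma A.1 to obtain
$$\frac{|\nabla^jM_n|_*}{j!}\le\sum_{i\ge1}\ \sum_{j_1+\dots+j_i=j}a_{j_1}\cdots a_{j_i}, \tag{6}$$
where all $j_l\ge1$. In the differentiated recursion for $V_n$, the term $i=1$ forms the matrix product bounded above. The other terms act as a source over total time $2$. Hence, for $j\ge2$,
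$$a_j\le\varkappa\sum_{i\ge2}\ \sum_{j_1+\dots+j_i=j}a_{j_1}\cdots a_{j_i}.$$

Put $u=1/(8\varkappa^2)$ and $P_J=\sum_{j\le J}a_ju^j$. Then $P_1\le\varkappa u$, and $P_{J+1}\le\varkappa u+\varkappa P_J^2/(1-P_J)$ whenever $P_J<1$. By induction, $P_J\le1/(4\varkappa)\le\frac12$ for all $J$. By (6),
$$u^j\,|\nabla^jM_n|_*/j!\le\sum_{i\ge1}2^{-i}=1.$$
Since $1/u\le\Lambda$, the first assertion follows.

**Hermite truncation.** Let $f$ be a coordinate of $M_n$, and let $f_l$ be its Hermite component of degree $l$. Then
$$\sum_l l(l-1)\cdots(l-j+1)\|f_l\|^2=\|\nabla^jf\|^2\le(j\Lambda)^{2j}.$$
For $l>r\ge2j$, the falling factorial is at least $(l/2)^j$. Therefore
$$\sum_{l>r}l^2\|f_l\|^2\le r^2(2j^2\Lambda^2/r)^j\le r^28^{-j}.$$
Summing over the $D$ coordinates completes the proof. ∎

### A.3. Proof of Lemma 4.2

Let $f_i=(f-i\Delta)_+$. For $i\ge1$, Markov's inequality gives $\gamma(f_i>0)\le e^{-q}$. Jensen's inequality then gives $\operatorname{Ent}f_i^2\ge q\|f_i\|^2$. By the logarithmic Sobolev inequality,
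$$\|f_i\|^2\le\frac4q\Big(A^2\gamma(f_{i-1}>\Delta)+\|w\|^2\Big)\le\frac14\|f_{i-1}\|^2+\frac4q\|w\|^2 .$$
Iterate this bound and use $16/(3q)\le1$. ∎

### A.4. Proof of Proposition 4.3

Setting 1 is invariant under translations of $S$. After the initial subtraction, $|\mathbb ES|^2\le100KD$ with probability at least $0.99$, and we assume this from now on.

The comparisons between parameters below hold when $c_0$ is large. Indeed $q\ge\ell\ge c_0(K+\log(D/\varepsilon))$, whereas $\Lambda$, $q$, $r$ and $R/\sqrt D$ are bounded by fixed polynomials in $K$ and $\ell$.

Let $\mathbb P$ be the law of $(Z_n)$, and let $\mathbb P^E$ be the law of $(V_n)$ when $\xi\sim\gamma$.

**Lemma A.2.** *We have $\mathrm{TV}(\mathbb P,\mathbb P^E)\le\delta^2$. For every $n$, the quantities*
$$\gamma(|M_n|>R),\qquad\|(|M_n|-R)_+\|,\qquad\|\nabla^i(M_n-M_n^r)\|\quad(i=0,1,2)$$
*are at most $\delta^2$. For $n\ge1$, we have $\|M_n-M_{n-1}\|\le3R\delta$.*

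*Proof.* By (1), $\mathbb E|m(u)-m(u')|^2\le DK^2|u-u'|$. Girsanov's theorem gives $\mathrm{KL}(\mathbb P\|\mathbb P^E)\le hDK^2\le\delta^4$. Pinsker's inequality proves the first claim.

Under $\mathbb P$ we have $\mathbb E|m_n(Z_n)|^2\le\mathbb E|S|^2\le101KD$. By the first claim, the median of $|M_n|$ under $\gamma$ is at most $21\sqrt{KD}\le R-\Lambda q$. Since $M_n$ is $\Lambda$-Lipschitz, Gaussian concentration gives the two tail bounds. The truncation bounds are Theorem 4.1 with $j=6q$.

Finally, comparing with $\mathbb P$ gives $\|[M_n]-[M_{n-1}]\|^2\le hDK^2+4R^2\delta^2$. Removing the clipping adds at most $2\delta^2$ to the norm. ∎

We prove (4) by induction. Write $\epsilon_l=\|g_l-M_l\|$. With probability at least $0.99$ we have $\epsilon_0\le\delta$, and then $\mathcal R(g_0)=0$.

Fix $n\ge1$, condition on the earlier training, and assume (4) for all $l<n$. Use (3) to identify paths up to step $n$ with their residuals. Define the two errors
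$$\bar e_l=M_l-b_l,\qquad \tilde e_l=m_l(Z_l)-b_l .$$
Since $\|g_l-b_l\|\le\delta$, we have $\|\bar e_l\|\le\epsilon_l+\delta$. Subtracting (3) from the Euler recursion gives $V_l-Z_l=h\sum_{i<l}\Pi_{i+1}\bar e_i$. Hence, pointwise and for all $l\le n$,
$$|m_l(Z_l)-M_l|\le Kh\sum_{i<l}|\bar e_i|,\qquad h\sum_{i<l}|\tilde e_i|^2\le9K^2\,h\sum_{i<l}|\bar e_i|^2. \tag{7}$$

**Lemma A.3 (Large errors are rare).** *Put $a=64\Lambda^2\ell^2/q$. Then*
$$\gamma\Big(h\sum_{l<n}|\bar e_l|^2>6a^2\Big)\le\beta/10 .$$

*Proof.* Fix $l<n$ and let $f=M_l-g_l$. A polynomial $g$ of degree at most $r$ satisfies $\|\nabla g\|\le\sqrt r\|g\|$. Applying this to $M_l^r-g_l$ and using Lemma A.2 gives $\|\nabla f\|\le2\sqrt r\,e^{-q}$.

The gradient of the scalar function $|\nabla f|_*$ has norm at most $|\nabla^2f|_*$. By Theorem 4.1 and (4), this is at most $4\Lambda^2+w$ with $\|w\|\le\delta$. Lemma 4.2 applied to $|\nabla f|_*$ yields
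$$|\nabla f|_*\le\frac{16\Lambda^2\ell}{\sqrt q}+w',\qquad\|w'\|\le2^{1-\ell}\sqrt r\,e^{-q}+\delta .$$
Apply Lemma 4.2 again, now to $|f|$ with $A=16\Lambda^2\ell/\sqrt q$. In both applications the smallness hypothesis holds, since $\Delta\ge1/q$ and $2q\sqrt r\le e^{q/2}$. Using also $\|g_l-b_l\|\le\delta\le2^{-\ell}e^{-q}$, we obtain
$$\|(|\bar e_l|-a)_+\|\le5\cdot2^{-\ell}\sqrt r\,e^{-q}.$$

Finally, $h\sum_{l<n}|\bar e_l|^2\le4a^2+2h\sum_{l<n}(|\bar e_l|-a)_+^2$. Markov's inequality bounds the stated probability by $50\cdot4^{-\ell}re^{-2q}/a^2\le\beta/10$. ∎

Under $\mathbb P^E$, the residuals have density
$$\rho=\exp\sum_{l=1}^n\Big(\sqrt h\,\langle\tilde e_{l-1},\xi_l\rangle-\frac h2|\Pi_l\tilde e_{l-1}|^2\Big) \tag{8}$$
with respect to $\gamma$. Define the event
$$\mathcal G=\Big\{h\sum_{l<n}|\bar e_l|^2\le6a^2,\quad|\rho-1|\le\tfrac1{10},\quad|M_n|\le R\Big\}.$$

**Lemma A.4 (The residuals are nearly Gaussian).** *Both $\gamma(\mathcal G^c)$ and $\mathbb P^E(\mathcal G^c)$ are at most $\beta/2$.*

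*Proof.* Define $\rho'$ as in (8), replacing $\tilde e_l$ by zero whenever $h\sum_{i\le l}|\bar e_i|^2>6a^2$. This modification is adapted, so $\rho'$ is a probability density. It agrees with $\rho$ when the first condition in $\mathcal G$ holds.

By (7), the modified drift satisfies $h\sum|\tilde e_l|^2\le E:=54K^2a^2\le c/(\ell q)$. Comparison with the exponential martingale gives
$$\mathbb E_\gamma(\rho')^s\le e^{s(s-1)E/2}\qquad\text{for }s\notin(0,1).$$
Markov's inequality with $s=\pm c'/E$ now gives
$$\mathbb E_\gamma\big[(1+\rho')\mathbf 1\{|\rho'-1|>\tfrac1{10}\}\big]\le c\,e^{-c'\ell q}\le\delta^2\le\beta/10 .$$
Together with Lemmas A.2 and A.3, this shows $\gamma(\mathcal G^c)\le0.3\beta$. Finally,
$$\mathbb P^E(\mathcal G^c)=1-\mathbb E_\gamma[\rho'\mathbf 1_{\mathcal G}]=\mathbb E_\gamma[\rho'\mathbf 1_{\mathcal G^c}]\le1.1\,\gamma(\mathcal G^c)+\delta^2\le\beta/2 .$$
∎

**The gradient step.** Put $\tilde\rho=\rho\mathbf 1_{\mathcal G}/\mathbb P^E(\mathcal G)$, so that $|\tilde\rho-1|\le1/8$ on $\mathcal G$. Consider the reference law in which $\xi\sim\tilde\rho\gamma$ and, given $\xi$, $S\sim\nu_{Z_n,Q(nh)}$. The training data have the same conditional law of $S$ given $\xi$. By Lemmas A.2 and A.4, the two joint laws are within $\beta$ in total variation.

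On $\mathcal G$, (7) gives $|m_n(Z_n)|\le R+\sqrt{12}\,Ka\le2R$. A unit vector of Hermite coefficients corresponds to a vector-valued polynomial $u$ with $\|u\|=1$. Under the reference law,
$$\mathbb E\langle u(\xi),S-b_{n-1}\rangle^2\le\mathbb E_\gamma\big[\tilde\rho\,|u|^2(K+9R^2)\big]\le25R^2 .$$
So robust mean estimation applies with $v=5R$. We run it with failure probability $1/(200N)$.

Let $\mathsf P$ be the orthogonal projection in $L^2(\gamma)$ onto polynomials of degree at most $r$. The reference mean is the coefficient vector of $\mathsf P\big(\tilde\rho\,(m_n(Z_n)-b_{n-1})\big)$. Up to an error of norm at most $cR\sqrt\beta$, the difference $g_n'-M_n^r$ therefore equals
$$\mathsf P\Big((g_{n-1}-b_{n-1})+(\tilde\rho-1)(M_n-b_{n-1})+\tilde\rho\,(m_n(Z_n)-M_n)\Big).$$

The first term has norm at most $\delta$. Splitting the second over $\mathcal G$ and its complement bounds its norm by
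$$\tfrac18\|M_n-b_{n-1}\|+2R\sqrt\beta+\delta^2,$$
and $\|M_n-b_{n-1}\|\le\epsilon_{n-1}+4R\delta$. By (7), the third has norm at most $2Kh\sum_{l<n}(\epsilon_l+\delta)$. Altogether,
$$\|g_n'-M_n^r\|\le\tfrac18\epsilon_{n-1}+2Kh\sum_{l<n}\epsilon_l+cR\sqrt\beta\le\tfrac12 . \tag{9}$$

**The regularisation step.** By (9), $M_n^r$ is feasible in step 3. Theorem 4.1 and Lemma A.2 give $\mathcal R(M_n^r)\le5\delta^4$. Hence
$$\|g_n-g_n'\|^2+\delta^{-2}\mathcal R(g_n)\le\|M_n^r-g_n'\|^2+6\delta^2\le1 .$$
It follows that $\mathcal R(g_n)\le\delta^2$ and $\epsilon_n\le2\|g_n'-M_n^r\|+4\delta$. With (9),
$$\epsilon_n\le\tfrac14\epsilon_{n-1}+4Kh\sum_{l<n}\epsilon_l+cR\sqrt\beta .$$
The same inequality holds at all earlier steps. The discrete Gronwall inequality, applied to $\max_{l\le n}\epsilon_l$, gives
$$\epsilon_n\le c\,e^{11K}R\sqrt\beta\le\big(c\,e^{11K}\Lambda^2q^3\sqrt D\;2^{-\ell}\big)\,e^{-q}.$$
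The logarithm of the factor in parentheses is at most $c(K+\log D+\log\ell)-\ell\log2$, which is negative for large $c_0$. This closes the induction.

**Cost.** The number of features is at most $p=(2ND+1)^r=\exp(O(rq))$, which is within (2). Steps 1 and 2 cost $\operatorname{poly}(p,1/\beta)$.

Step 3 minimises a convex Gaussian expectation over a unit ball of coefficients. On this ball $\|g\|\le3R$, and an unbiased subgradient can be computed from one Gaussian sample and one singular value decomposition. Its norm is at most
$$2+6R\delta^{-2}\big(|H_n|^2+|\nabla^2H_n|_{\rm HS}^2\big).$$
By hypercontractivity, its second moment is at most $\operatorname{poly}(9^r,p,R,1/\delta)$. After $T$ steps, averaged projected stochastic subgradient descent has expected suboptimality at most $2/\sqrt T$ times the square root of this moment (Nemirovski et al., 2009). By Markov's inequality, accuracy $\delta^2$ is reached with failure probability $1/(200N)$ within the budget (2).

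The total failure probability is at most $0.01+0.01+4N/(200N)=0.04$. ∎

### A.5. Proof of Theorem 3.2

Assume (4), and let $\hat{\mathbb P}$ be the law of the path generated by (3) with $\xi\sim\gamma$. By (7) and (8),
$$\mathrm{KL}(\hat{\mathbb P}\|\mathbb P^E)\le\tfrac12h\sum_{l<2N}\|\tilde e_l\|^2\le36K^2e^{-2q}.$$
With Lemma A.2, this gives $\mathrm{TV}(\mathbb P,\hat{\mathbb P})\le6Ke^{-q}$. Below, inputs and outputs are translated to account for the initial subtraction.

**Sampling.** Given $y$, draw $Z_0,\dots,Z_N$ as a Brownian bridge in the first block, ending at $(y/\sigma,0)$. Compute $\xi_1,\dots,\xi_N$ from (3). Draw the remaining $\xi_n$ as fresh standard Gaussians, and output the second block of $Z_{2N}$ divided by $\sqrt{\alpha_t}$.

When $y$ has the law of $Y$, the first half of this path has exactly its law under $\mathbb P$. The second half uses the transition kernel of $\hat{\mathbb P}$. The whole path is therefore within $2\,\mathrm{TV}(\mathbb P,\hat{\mathbb P})\le\varepsilon$ of $\mathbb P$. The observation has the same marginal under both laws, so part 1 follows.

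**Scores.** Given $(y,x)$, draw Brownian bridges in both phases so that $Z_{2N}=(y/\sigma,\sqrt{\alpha_t}\,x)$, and evaluate $b=b_{2N}(\xi)$. For $(y,x)$ distributed as $(Y,UX_t)$, the path has law $\mathbb P$.

Write $m=m_{2N}(Z_{2N})$. By (4) and (7), $\|b-m\|\le cKe^{-q}$. Since $|b-[m]|\le\min(2R,|b-m|)$, comparing the two laws and using Jensen's inequality gives
$$\mathbb E_{\mathbb P}|b-m|^2\le2\|b-m\|^2+8R^2\,\mathrm{TV}(\mathbb P,\hat{\mathbb P})+2\,\mathbb E(|S|-R)_+^2\le\varepsilon^2/4 .$$
For the last term, Setting 1 with $Q=0$ makes each coordinate of $S-\mathbb ES$ sub-Gaussian with variance proxy $K$. Thus $|S|$ exceeds $R+u$ with probability at most $2D\exp(-(R/2+u)^2/(2KD))$.

The second block of $m$ is $(e^t-1)^{-1/2}\,\mathbb E[UX_0\mid UX_t,Y]$. Substituting $b$ for $m$ in the definition of $s^y$ therefore multiplies the error by at most $\sqrt{\alpha_t}$.

Setting 1 remains true when $G$ is replaced by zero. A second run, with $y$ drawn as pure noise, thus estimates $s$ to the same accuracy. The difference of the two estimates has mean squared error at most $\alpha_t\varepsilon^2$ for the guidance term. Both runs succeed with probability at least $0.92$. ∎

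### A.6. Proof of Corollary 3.3

The posterior $\pi^y$ has density proportional to $e^{-\Psi-\Phi}$ with respect to $\mathcal N(0,C)$, where $\Phi=|Gx-y|^2/(2\sigma^2)$. Let $\bar\pi^y$ have the same first $d$ modes as $\pi^y$, with the remaining modes drawn independently from $\mathcal N(0,C)$.

Apply the logarithmic Sobolev inequality to the remaining modes, conditionally on the first $d$. This gives
$$\mathbb E_Y\mathrm{KL}(\pi^Y\|\bar\pi^Y)\le\tfrac12\lambda_{d+1}\,\mathbb E\big\|\nabla\Psi(X_0)-\sigma^{-1}G^*\eta\big\|_{\mathcal H}^2\le\frac J{2d},$$
where we used $\lambda_{d+1}\le\operatorname{tr}(C)/d$ and the independence of $\eta$ and $X_0$. For $d=\lceil J/\varepsilon^2\rceil$, Pinsker's inequality bounds the mean total variation distance by $\varepsilon/2$.

The forward process contracts total variation. It also acts independently on the two groups of modes and preserves the Gaussian law of the second group. Applying Theorem 3.2 to the first group with accuracy $\varepsilon/2$ completes the proof. ∎

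### A.7. Proof of Theorem 3.4

We omit the zero block of $S$. The learner must approximate $\nu*\mathcal N(0,I_d)$ using $n$ samples from $\nu$.

Put $j=\lfloor(\sqrt\kappa/6)\log(d/400)\rfloor$ and $p=\binom dj$. For signs $a=(a_A)$ indexed by the $j$-element subsets of $\{1,\dots,d\}$, define
$$F_a(v)=p^{-1/2}\sum_Aa_A\prod_{i\in A}v_i .$$
By Hoeffding's inequality and a union bound over the vertices of the cube, at least half of all sign vectors satisfy $|F_a|\le2\sqrt d$ on $[-1,1]^d$. A Hamming ball of radius $p/4$ contains at most a fraction $e^{-p/8}$ of all sign vectors. We can therefore select at least $e^{p/8}/2$ vectors with this bound, at mutual distances at least $p/4$.

**The priors.** For each selected $a$, let $f_a(x)=F_a(\tanh x_1,\dots,\tanh x_d)$ and
$$\nu_a=(1+\tau f_a)\,\mathcal N(0,\tfrac\kappa2I),\qquad \tau=(20\kappa d^{3/2})^{-1}.$$
These are probability measures, since $f_a$ has mean zero and $|\tau f_a|\le0.1$. By multilinearity, all second partial derivatives of $f_a$ are bounded by $2\sqrt d$. The negative log-density of $\nu_a$ thus has Hessian at least
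$$\big(2/\kappa-2\tau d^{3/2}/0.9\big)I\succeq\kappa^{-1}I.$$
The Brascamp–Lieb inequality gives Setting 1 with $L=1$.

**Separation after smoothing.** Let $x\sim\mathcal N(0,\kappa/2)$ and $g\sim\mathcal N(0,1)$ be independent, and let $\psi(y)=\mathbb E[\tanh x\mid x+g=y]$. This function is odd and bounded by one. Relative to $\mathcal N(0,(1+\kappa/2)I)$, the smoothed law has density $1+\tau\tilde f_a$, where $\tilde f_a(y)=F_a(\psi(y_1),\dots,\psi(y_d))$. We have
$$1-\mathbb E[\tanh(x)\operatorname{sign}(x+g)]\le\frac1{\sqrt{\pi\kappa}}\int_{\mathbb R}\big(1-\tanh|u|+2\Pr(g>|u|)\big)\,\mathrm du\le\frac2{\sqrt\kappa}.$$
By the Cauchy–Schwarz inequality, $\mathbb E\psi(x+g)^2\ge(1-2/\sqrt\kappa)^2\ge e^{-6/\sqrt\kappa}$.

The products defining $\tilde f_a$ are orthogonal. For distinct selected vectors, we therefore have $\mathbb E(\tilde f_a-\tilde f_{a'})^2\ge e^{-6j/\sqrt\kappa}\ge400/d$. Since $|\tilde f_a-\tilde f_{a'}|\le4\sqrt d$, the total variation distance between the smoothed laws is at least
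$$\frac{\tau}{8\sqrt d}\cdot\frac{400}d=\frac{2.5}{\kappa d^3}>2d^{-4}.$$

A successful learner thus identifies $a$ with probability at least $0.9$. On the other hand, $\mathrm{KL}(\nu_a\|\mathcal N(0,\frac\kappa2I))\le\tau^2\le1$. Fano's inequality gives $n\ge p/9-2$. Finally, $j\le\sqrt d\log d$ and $K=1+\kappa$, so for large $d$,
$$p\ge(d/j)^j\ge\exp(c'\sqrt K\log^2d).$$
∎
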